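# THE SIZE OF BOUNDING ANOMALIES IN BRANCH-AND-BOUND ALGORITHMS WITH PERTURBED COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract** Tightening a bounding function can slow down a branch-and-bound algorithm that uses a dominance test. We study how large the slowdown can be when the cost coefficients are randomly perturbed. The algorithms explore an acyclic state graph by depth-first, heuristic or best-bound search, and dominance compares paths that end in the same state. The bounds attached to a state may depend on the perturbed costs in any way computable by a small circuit.

In this model, the question is equivalent to the worst-case circuit complexity of the shortest independent vectors problem (SIVP) for lattices. Let $S$ bound the size of the model and the work done with the looser bounds. The work can rise to $2^{S^{\Omega(1)}}$ with probability at least $1/S$ if and only if polynomial-size circuits approximate SIVP within a polynomial factor. Unconditionally, there are examples in which it rises to $2^{\Omega(\log^3 S/\log\log S)}$ with probability tending to one. If SIVP has its conjectured subexponential hardness, a rise beyond $2^{(\log S)^{3+\varepsilon}}$ has negligible probability.

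## 1. Introduction

A branch-and-bound algorithm can discard a partial problem because its lower bound exceeds the value of a known solution, or because another partial problem dominates it. The two tests interfere, since a partial problem removed by the first never produces the descendants that the second might have used. Building on Kohler and Steiglitz [12], Ibaraki [10] showed that tighter bounds can therefore increase the number of decomposed partial problems. We call such an increase an *anomaly*. He gave consistency conditions that exclude anomalies, and he closed with the empirical observation that they are very seldom met.

In the worst case anomalies are exponential, even for the ordinary dominance test of dynamic programming. Martelli [13] gave graphs on which best-bound search (the algorithm A\*) does linear work with the zero bound and exponential work with a tighter one. Felner et al. [6] showed that such examples need exponentially large integer costs, which gives no protection when costs have high precision. Modified search procedures avoid the problem [8, 13], but our concern is with the standard ones. A different anomaly, caused by a change of branching variables, is studied in [18].

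We examine Ibaraki's observation by smoothed analysis [19]: an adversary chooses the instance, and the costs are then slightly perturbed. Practical bounding functions are computed from the perturbed costs, by linear programming, Lagrangian relaxation and many other methods. We therefore allow every efficiently computable valid bound on the remaining cost from a state, with no assumption of consistency or continuity. The state graph is acyclic and may be exponentially large. Dominance is restricted to paths with the same end.

In this model the possible size of anomalies is governed by the worst-case complexity of a lattice problem.

- If tighter bounds raise the work from $S$ to more than $S^{4k+8}$ with probability at least $1/S$, then SIVP can be approximated on *every* lattice of dimension $k$, with factor and circuit size polynomial in $S$ (Theorem 4.1).
- Conversely, any such circuit yields bounding functions that raise the work from $S^{O(1)}$ to $S^{\Omega(k)}$ with high probability (Theorem 5.2).

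Known lattice algorithms then give anomalies of size $2^{\Omega(\log^3S/\log\log S)}$. Under depth-first search, supplying the optimal value at the start is enough to cause them. The exponent 3 is optimal unless lattice algorithms can be substantially improved.

The closest work on the lattice side is that of Vafa and Vaikuntanathan [20], who obtained the same exponent in a hardness result for random number partitioning. Our lattice arguments adapt known methods [1, 4, 15, 20]. The main new step is in Section 3: when a run is long, two paths of almost equal cost can be found quickly, *without executing the run*. Sections 4 and 5 prove the two directions of the equivalence. Logarithms are to base 2.

## 2. Branch-and-Bound Algorithm with Perturbed Costs

We use the combination of dynamic programming and branch-and-bound described, for example, in [17]. A *state graph* $G$ is a finite acyclic digraph without parallel arcs. It has an initial state $s$ and a sink $t$ reachable from $s$. The arcs leaving each state are listed in a given order.

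The *cost coefficients* form a vector $w\in\mathbb Z_{\ge0}^n$. Each arc $a$ carries a vector $\chi(a)\in\mathbb Z_{\ge0}^n$. For a path $R$, let $\chi(R)$ be the sum over its arcs, let $c(R)=\chi(R)\cdot w$ be its cost, and let $\operatorname{end}(R)$ be its last state. The *partial problems* are the paths starting at $s$, and the *sons* of a path are its one-arc extensions. We seek the least cost $f^*$ of an $s$-$t$ path.

Each state $v$ has an integer $\ell(v)$ not exceeding the cost of any $v$-$t$ path, with $\ell(t)=0$. For some states $v$, including $t$, a $v$-$t$ path $\pi(v)$ is specified. The *lower* and *upper bounding functions* are

$$g(P)=c(P)+\ell(\operatorname{end}P),\qquad u(P)=c(P)+c(\pi(\operatorname{end}P)),$$

where $u(P)=\infty$ if $\pi(\operatorname{end}P)$ is not specified.

Three search functions are considered.

- *Depth-first search* selects an active path with the most arcs.
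- *Heuristic search* selects an active path with the least key $\kappa(P)=c(P)+h(\operatorname{end}P)$, where $h$ is an arbitrary integer function on the states.
- *Best-bound search* is heuristic search with $h=\ell$.

Ties go to the path generated first.

**Algorithm $A$.**

A1 (Start): Make the trivial path at $s$ active, and set $z\leftarrow\infty$.

A2 (Select): If no path is active, halt. Otherwise select an active path $P$, make it inactive, and set $z\leftarrow\min\{z,u(P)\}$.

A3 (Bound): If $g(P)>z$, go to A2.

A4 (Dominance): If a path already decomposed has the same end as $P$ and cost at most $c(P)$, go to A2.

A5 (Decompose): Generate the sons of $P$ in the listed order, make them active, and go to A2. □

Let $T(A)$ be the number of executions of A5, and let $V(A)$ be the set of ends of decomposed paths. A path that strictly decreases $z$ passes both tests, so it is decomposed.

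We compare two algorithms $A_1,A_2$ on the same instance, where $A_1$ is *tighter*: $g_1\ge g_2$ and $u_1\le u_2$. Either both use depth-first search, or both use heuristic search with a common $h$, or each uses best-bound search with its own lower bound.

An *ensemble of size $S$* consists of one of these three choices and the following data.

(a) Integers $n,K\le S$ and $\mu_1,\dots,\mu_n$ with $0\le\mu_j\le(S-1)2^K$. The coefficients $w_j$ are independent, and $w_j$ is uniform on the integers in $[\mu_j,\mu_j+2^K)$.

(b) A Boolean circuit with at most $S$ gates, inputs and outputs included. Given $w$ and the name of a state $v$, it returns the arcs leaving $v$ with their vectors, the numbers $\ell_1(v),\ell_2(v),h(v)$, and the vectors $\chi(\pi_1(v)),\chi(\pi_2(v))$ where specified.

For every $w$, the circuit must describe a pair $A_1,A_2$ as above, and every path $R$ must satisfy $\|\chi(R)\|_1\le S$. The ensemble is of *0-1 type* if always $\chi(R)\in\{0,1\}^n$.

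Thus the noise may be as small as a fraction $1/S$ of the range of the coefficients. The graph, the bounds and the search order may all depend on the perturbed vector $w$. An ensemble of size $S$ is also an ensemble of every larger size.

## 3. Power of Bounding Functions under Fixed Costs

In this section $w$ is fixed. Write $P\prec Q$ if $P$ is selected before $Q$ in the *full run*, in which A3 and A4 are omitted. This is a linear order on all partial problems.

**Lemma 3.1.** (i) $A$ selects its paths in increasing order under $\prec$.

(ii) If $P'\prec P$ have the same end and $c(P')\le c(P)$, then $P'a\prec Pa$ for every arc $a$ leaving that end.

*Proof.* (i) Suppose that the selections so far have been increasing and precede all active paths. Let $P$ be the first active path under $\prec$, and let $Q$ be another active path. The father of $Q$ precedes $P$, so $Q$ is also active when the full run selects $P$. The two runs generate $P$ and $Q$ in the same order. Hence $A$ also prefers $P$ to $Q$, and the supposition persists.

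(ii) Under heuristic search, $P'a$ is generated before $Pa$ and has no larger key. Under depth-first search, $P'$ is not a prefix of $P$ because $G$ is acyclic, so all extensions of $P'$ precede $P$. □

For any partial problem $P$, let $z(P)$ be the value of $z$ after all selected paths $Q\preceq P$ have gone through A2. This function is nonincreasing along $\prec$. Call $P$ *admissible* if $g(P')\le z(P')$ for every prefix $P'$ of $P$, including $P$. Every decomposed path is admissible.

**Lemma 3.2.** (i) If $P$ is admissible, then $A$ decomposes a path $P^*\preceq P$ with the same end and with $c(P^*)\le c(P)$.

(ii) $z(P)=\min\{u(Q)\mid Q\preceq P\}$, where $Q$ ranges over all partial problems, whether generated or not.

*Proof.* (i) Use induction on the number of arcs. The trivial path is decomposed. If $P=Qa$, then $Q^*a$ is generated, and $Q^*a\preceq P$ by Lemma 3.1. It passes A3, because

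$$g(Q^*a)\le g(P)\le z(P)\le z(Q^*a).$$

Either it is decomposed, or A4 finds an earlier decomposed path that can serve as $P^*$.

(ii) Clearly $z(P)$ is at least the minimum. Suppose that $Q\preceq P$ and $u(Q)<z(P)$. Every prefix $Q'$ of $Q$ has $g(Q')\le u(Q)<z(P)\le z(Q')$, so $Q$ is admissible. Then $z(P)\le u(Q^*)\le u(Q)$, a contradiction. □

**Theorem 3.3.** $V(A_1)\subseteq V(A_2)$.

*Proof.* By Lemma 3.2(i), it suffices to show that a path decomposed by $A_1$ is admissible for $A_2$. If the search function is common, so is $\prec$. Lemma 3.2(ii) then gives $z_1\le z_2$, and $g_2\le g_1\le z_1\le z_2$ holds on every prefix.

Under best-bound search, all prefixes of an optimal $s$-$t$ path have key at most $f^*$. In the full run of $A_1$, this path therefore precedes every $P$ with $g_1(P)>f^*$. Such a $P$ has $z_1(P)=f^*$ and is not decomposed. Hence all prefixes of a path decomposed by $A_1$ satisfy $g_2\le g_1\le f^*\le z_2$. □

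Lemma 3.1(i) is a form of the subsequence property used in [10], and the best-bound case of Theorem 3.3 is essentially classical (see [5]).

**Remark.** The model of [10] requires $g$ to be nondecreasing along paths. This is arranged by replacing $g(P)$ with its maximum $\hat g(P)$ over the prefixes of $P$, and dominance then need not be consistent with $\hat g$. Under depth-first and best-bound search, the replacement does not affect A3, since every proper prefix of a selected path still has $g\le z$. An active path minimizing $g$ under best-bound search also minimizes $\hat g$.

We now bound the number of decompositions. Let $U$ be a set of $N$ states containing $V(A)$. Under heuristic search, a path $R$ starting at $v$ is called *low* if

$$c(R')+h(\operatorname{end}R')<h(v) \tag{3.1}$$

for every nonempty prefix $R'$ of $R$. Under depth-first search every path is called low. For a partial problem $Q$, put

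$$I(Q)=\{QR\mid R\text{ is a low path from }\operatorname{end}Q\}.$$

Then $I(Q)$ is an interval of $\prec$ with first element $Q$. This is clear for depth-first search. For heuristic search, all paths active when $Q$ is selected have key at least $\kappa(Q)$, and so do the sons of members of $I(Q)$ that fall outside $I(Q)$. The members other than $Q$ have smaller keys and are selected first. Note also that $Q'\in I(Q)$ implies $I(Q')\subseteq I(Q)$.

**Lemma 3.4.** Let $Y$ be a set of more than $4N^2$ decomposed paths, with first member $P$ and last member $P'$. There is a decomposed path $Q$ such that $I(Q)$ lies strictly between $P$ and $P'$ and contains two members of $Y$.

*Proof.* The intervals $I(Q)$ of the decomposed paths are nested or disjoint, so inclusion arranges these paths in a forest. The ancestors of a path in this forest are proper prefixes of it. There are thus at most $N-1$ of them.

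We claim that siblings in the forest have distinct ends, where the roots also count as siblings. Under depth-first search there is one root, and other siblings are sons of one path.

Under heuristic search, let $Q'\prec Q''$ be consecutive siblings. Every decomposed path between them lies in $I(Q')$. Hence the path that generated $Q''$ either precedes $Q'$ or lies in $I(Q')$. In the first case $Q''$ was active when $Q'$ was selected. In the second case $Q''$ is a son that falls outside $I(Q')$. Both cases give $\kappa(Q'')\ge\kappa(Q')$. Keys are therefore nondecreasing along siblings, and A4 would terminate the later of two siblings with the same end. This proves the claim, so each set of siblings has at most $N$ members.

Call a decomposed path $Q$ *inner* if $I(Q)$ lies strictly between $P$ and $P'$. A member of $Y$ that is not inner is $P$, $P'$ or an ancestor of $P'$. So more than $4N^2-(N+1)\ge2N^2$ members of $Y$ are inner.

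Each of them lies in the interval of an inner path that has no inner parent. The parent of such a path, if there is one, is $P$ or an ancestor of $P$ or of $P'$. These paths thus belong to at most $2N$ sets of siblings, and number at most $2N^2$. One of their intervals contains two members of $Y$. □

Let $v\in U$ and $\beta\in\mathbb Z\cup\{\infty\}$. A path $R$ from $v$ is *$\beta$-feasible* if it is low, stays in $U$, and satisfies

$$c(R')+\ell(\operatorname{end}R')\le\beta \tag{3.2}$$

for every nonempty prefix $R'$. Let $G(v,\beta)$ be the subgraph of $G$ induced by the ends of the $\beta$-feasible paths. It contains all these paths. Moreover,

$$\text{every shortest path from }v\text{ in }G(v,\beta)\text{ is }\beta\text{-feasible}. \tag{3.3}$$

Indeed, each prefix of a shortest path costs no more than a feasible path with the same end, and (3.1) and (3.2) are upper limits on that cost.

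Consider the following *families* of paths.

(F1) For each $v,\beta$ and $y$: the $v$-$y$ paths in $G(v,\beta)$.

(F2) For each $v$: the paths $R\,\pi(\operatorname{end}R)$, where $R$ is a path from $v$ in $G(v,\infty)$ and $\pi(\operatorname{end}R)$ is specified.

The *gap* of a family is the difference between its two smallest distinct costs, or $\infty$ if it does not have two. Let $\Delta$ be the least gap. Gaps of this kind are familiar from the smoothed analysis of Beier and Vöcking [3].

**Theorem 3.5.** Suppose that all path costs are at most $C$. Then

$$T(A)\le20N^5(1+C/\Delta).$$

If $\Delta<\infty$, then the vectors $\chi(R),\chi(R')$ of two paths with $c(R')-c(R)=\Delta$ can be computed from $U$ and the data of its states, in time polynomial in $N$ and the length of these data.

*Proof.* Cover $[0,C]$ by $W=1+\lfloor C/\Delta\rfloor$ disjoint half-open *windows* of width $\Delta$.

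*Step 1: $z$ decreases at most $4N^2W$ times.* Let $Y$ be the set of paths that decrease $z$ to a value in one given window, and suppose that $|Y|>4N^2$. Take $P'$ and $Q$ from Lemma 3.4. Let $QR_1\prec QR_2$ be members of $Y\cap I(Q)$, and put $v=\operatorname{end}Q$.

Both $R_1$ and $R_2$ lie in $G(v,\infty)$. Choose a cheapest member $R\,\pi(\operatorname{end}R)$ of the family (F2) for $v$. Since $u(QR_1)>u(QR_2)\ge u(QR)$, we have

$$u(QR_1)\ge u(QR)+\Delta.$$

The path $R$ is a shortest path in $G(v,\infty)$, so it is low by (3.3). Hence $QR\in I(Q)$ and $QR\prec P'$. Since $P'$ decreases $z$, Lemma 3.2(ii) gives $u(P')<u(QR)$. Thus $u(QR_1)$ and $u(P')$ are not in the same window, a contradiction.

*Step 2: decompositions at one state.* The decomposed paths ending at a state $y$ have strictly decreasing costs. Group them by the window of their cost and by the value of $z(\cdot)$. Both quantities are monotone, so there are at most $W+4N^2W\le5N^2W$ groups.

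Suppose that a group $Y$ has more than $4N^2$ members, and take $P',Q,R_1,R_2,v$ as before. The function $z(\cdot)$ has a constant value $z_0$ from the first member of $Y$ to the last, and in particular on $I(Q)$. Put $\beta=z_0-c(Q)$. Since $QR_1$ and $QR_2$ are admissible, $R_1$ and $R_2$ are $\beta$-feasible.

Let $R$ be a shortest $v$-$y$ path in $G(v,\beta)$. Then $c(R_1)\ge c(R)+\Delta$. By (3.3), $QR$ lies in $I(Q)$ and is admissible. By Lemma 3.2(i), a path to $y$ of cost at most $c(QR)$ is decomposed before $P'$. Since $P'$ passes A4,

$$c(P')<c(QR)\le c(QR_1)-\Delta,$$

which is again a contradiction. Therefore $T(A)\le N\cdot5N^2W\cdot4N^2$.

*Step 3: computation.* For given $v$ and $\beta$, scan $U$ in topological order and keep the least cost of a feasible path to each state. This determines $G(v,\beta)$. These subgraphs grow with $\beta$, so there are at most $N$ of them for each $v$, and bisection on $\beta$ finds them all. In each subgraph, a second scan keeps the two smallest distinct path costs at every state, with their vectors. These values determine all gaps in (F1) and (F2). □

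## 4. Upper Bound on Anomalies under Perturbed Costs

For a lattice $\Lambda$ of rank $k$, let $\lambda_i(\Lambda)$ be the least $r$ such that $\Lambda$ contains $i$ linearly independent vectors of Euclidean length at most $r$. In the problem $\mathrm{SIVP}(k,\gamma,L)$, the input is a basis of a full-rank lattice $\Lambda\subseteq\mathbb Z^k$ with entries of absolute value at most $2^L$. The output is a set of $k$ independent vectors of $\Lambda$ of length at most $\gamma\lambda_k(\Lambda)$. A circuit *solves* the problem if it is correct on every input.

**Theorem 4.1.** Let $S\ge40$ and $k\ge1$. Suppose that an ensemble of size $S$ satisfies

$$\Pr\bigl[T(A_2)\le S\text{ and }T(A_1)>S^{4k+8}\bigr]\ge1/S. \tag{4.1}$$

Then for every $L$, $\mathrm{SIVP}(k,S^9,L)$ is solved by a circuit of size $(SL)^{O(1)}$, where the exponent is an absolute constant.

*Proof.* Let $p$ be the power of two with $12S^3\le p<24S^3$. Then $S^{4k+8}\ge40S^7p^k$.

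*Step 1: a near relation among the costs.* Given $w$, run $A_2$, giving up if it needs more than $S$ decompositions. In the event (4.1) it halts, and $U=V(A_2)$ contains $V(A_1)$ by Theorem 3.3. Apply Theorem 3.5 to $A_1$ with $N\le S$ and $C=S^22^K$. We get $1+C/\Delta>2S^2p^k$, and hence $\Delta<q$, where $q=2^K/p^k$.

So a circuit of size $S^{O(1)}$ finds, with probability at least $1/S$, an integer vector $x=\chi(R')-\chi(R)$ with

$$\|x\|_1\le2S,\qquad 0<x\cdot w<q. \tag{4.2}$$

In particular $q>1$. Thus $q$ is an integer and $k\le K\le S$.

*Step 2: random congruences.* Let $M$ be a uniformly random $k\times n$ matrix over $\{0,\dots,p-1\}$, with rows numbered from $0$. Put $a_j=\sum_iM_{ij}p^i$, and choose $r_j$ uniformly in $\{0,\dots,q-1\}$. Let $w_j$ be the integer in $[\mu_j,\mu_j+2^K)$ congruent to $qa_j+r_j$ modulo $2^K$. This $w$ has exactly the distribution of the ensemble.

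If $x$ satisfies (4.2), then $e_0=(x\cdot r-x\cdot w)/q$ is an integer, $|e_0|\le2S$, and

$$e_0+\sum_{i=0}^{k-1}p^i(Mx)_i\equiv0\pmod{p^k}.$$

By induction, the carries $e_{i+1}=((Mx)_i+e_i)/p$ for $0\le i<k$ are integers of absolute value at most $2S$. With $e=(e_0,\dots,e_{k-1})$, we have obtained, with probability at least $1/S$,

$$Mx+e\equiv0\pmod p,\qquad x\ne0,\qquad\|x\|_1\le2S,\qquad\|e\|_\infty\le2S. \tag{4.3}$$

*Step 3: shortening vectors in an arbitrary lattice.* We maintain $k$ independent vectors of the input lattice $\Lambda$, initially its basis. Let $\Phi$ be the length of a longest one, and let $H$ be the span of the other $k-1$. From these vectors and the input, a basis matrix $B$ of $\Lambda$ with columns of length at most $k\Phi$ can be computed in polynomial time [14, Lemma 7.1]. Let $\rho$ be the power of two in $(\Phi/2,\Phi]$.

One *trial* proceeds as follows. Choose $Y_1,\dots,Y_n$ independently and uniformly in $\{0,\dots,\rho-1\}^k$. Let $F$ be the integer matrix with columns $\lfloor B^{-1}Y_j\rfloor$, and apply Step 2 to $M=F\bmod p$. If (4.3) is obtained, form

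$$y=B(Fx+e)/p\in\Lambda.$$

The $j$-th column of $BF$ is $Y_j-B\varphi_j$ with $\varphi_j\in[0,1)^k$. Therefore

$$\|y\|\le(2Sk\rho+4Sk^2\Phi)/p\le6S^3\Phi/p\le\Phi/2.$$

If $y\notin H$, the trial *succeeds*, and $y$ replaces the longest vector.

Write $\lambda=\lambda_k(\Lambda)$ and suppose that $\Phi\ge288S^7\lambda$. We show that the trial succeeds with probability at least $1/(4S)$. Suppose each $Y_j$ is shifted by an integer vector of length at most $pk\lambda$, the shifts being independent of $Y_1,\dots,Y_n$. The joint distribution then changes in total variation by at most

$$npk^2\lambda/\rho\le1/(6S)=:\eta.$$

We use two such shifts, in the analysis only.

First, every coset of $p\Lambda$ in $\Lambda$ has a representative of length at most $pk\lambda$. Adding to each $Y_j$ the representative of an independent uniform coset makes $M$ exactly uniform. The unshifted trial therefore obtains (4.3) with probability at least $1/S-\eta$.

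Second, choose $\tau\in\Lambda\setminus H$ with $\|\tau\|\le\lambda$, and add $\sigma_jp\tau$ to the original $Y_j$, where the $\sigma_j$ are independent fair bits. This leaves $M$, $x$ and $e$ unchanged, and it replaces $y$ by $y+(x\cdot\sigma)\tau$. Since $x\neq0$, the latter vector is outside $H$ with conditional probability at least $1/2$. The unshifted trial thus succeeds with probability at least

$$\tfrac12(1/S-\eta)-\eta=1/(4S).$$

Each success reduces the product of the $k$ lengths by a factor of at least two, so there are at most $k(L+\log k)$ successes. After $(SL)^{O(1)}$ trials we have $\Phi<288S^7\lambda\le S^9\lambda$, except with probability less than the reciprocal of the number of possible inputs. Some choice of the random bits then works for all inputs, and we build it into the circuit. □

Step 3 is Ajtai's argument [1], with the sampling idea of Micciancio and Regev [15]. Reductions to a single equation, as in Step 2, appear in [4, 20]. We have given the details because $S$ need not be polynomial in $k$.

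The best known algorithms approximate SIVP within $2^{\tilde O(\sqrt k)}$ in time $2^{\tilde O(\sqrt k)}$. The following is a circuit version of the assumption in [20] that the exponent $1/2$ cannot be lowered.

**Hypothesis (H).** For all $\varepsilon>0$ and $d>0$, only finitely many $k$ have the property that, for every $L$, $\mathrm{SIVP}(k,2^{k^{1/2-\varepsilon}},L)$ is solved by a circuit of size $2^{k^{1/2-\varepsilon}}L^d$.

**Theorem 4.2.** Assume (H), and fix $\varepsilon>0$ and a positive integer $d$. For all large $S$, every ensemble of size $S$ satisfies

$$\Pr\bigl[T(A_2)\le S\text{ and }T(A_1)>2^{(\log S)^{3+\varepsilon}}\bigr]<S^{-d}.$$

*Proof.* Suppose that this fails for infinitely many $S$. Regard each offending ensemble as one of size $S^d$, and put $k=\lceil(\log S)^{2+\varepsilon/2}\rceil$. For large $S$ we have $S^{d(4k+8)}\le2^{(\log S)^{3+\varepsilon}}$, so Theorem 4.1 applies. Since $S^{O(1)}=2^{O(k^{1/(2+\varepsilon/2)})}$, its conclusion contradicts (H). □

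**Remark.** If $G$ always has at most $S$ states, the condition $T(A_2)\le S$ can be deleted from both theorems, because $U$ can be the set of all states reachable from $s$. Theorem 4.2 is then a smoothed bound, under (H), on the work of a single algorithm.

## 5. Construction of Anomalies under Perturbed Costs

We consider five *kinds* of comparison. Under each of the three search functions, only $g$ may be tightened. Under depth-first search, or heuristic search with a common $h$, only $u$ may be tightened.

A *$(K,\Gamma)$-finder* is a circuit of size at most $\Gamma$ with input $a\in\{0,\dots,2^K-1\}^\nu$, where $\nu\le\Gamma$ and $2\le K\le\Gamma$. For at least half of its inputs, it returns a nonzero integer vector $x$ with $x\cdot a=0$ and $\|x\|_1\le\Gamma$. It is *ternary* if the entries of $x$ are always in $\{-1,0,1\}$.

**Lemma 5.1.** Suppose that a $(K,\Gamma)$-finder exists. For each of the five kinds there is an ensemble of size $S=\Gamma^{O(1)}$ in which $T(A_2)\le S$ always holds and

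$$\Pr\bigl[T(A_1)\ge2^{\lfloor K/2\rfloor}\bigr]\ge1-\Gamma e^{-\Gamma}.$$

If the finder is ternary, the ensemble is of 0-1 type.

*Proof.* We use the bounds to single out, in a fixed graph with random costs, a subgraph resembling Martelli's example [13]. Put $J=\lfloor K/2\rfloor$. Let $m=1$ if the finder is ternary, and $m=\Gamma$ otherwise.

*Step 1: differences of prescribed sizes.* Each *stage* $j=1,\dots,J$ has its own $32\Gamma$ groups of $\nu$ coefficients, all uniform in $[0,2^K)$. Put $i=2(J+1-j)$, so that $2\le i\le K$.

Let $\omega$ be one group of stage $j$. Replace the lowest $i$ bits of each entry by fresh random bits, and give the resulting uniform vector $a$ to the finder. If it succeeds, then

$$|x\cdot\omega|=|x\cdot(\omega-a)|<\Gamma2^i.$$

The lowest $i$ bits of the entries of $\omega$ are independent of $a$. Varying them in one coordinate where $x$ is nonzero gives $2^i$ distinct values of $x\cdot\omega$. Hence $|x\cdot\omega|\ge2^i/4$ with conditional probability at least $1/2$.

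Call the group *good* if the finder succeeds and this inequality holds. Groups are good independently, each with probability at least $1/4$. By the Chernoff bound, a stage has at least $4\Gamma$ good groups except with probability at most $e^{-\Gamma}$.

Choose signs so that the values $x\cdot\omega$ of the good groups are positive, and add these values until the sum first reaches $\Gamma2^i$. This gives a vector $x^{(j)}$ on the coefficients of stage $j$, with entries of absolute value at most $m$, such that $\delta_j=x^{(j)}\cdot w$ lies in $[\Gamma4^{J+1-j},2\Gamma4^{J+1-j})$. Consequently

$$\delta_j>\delta_{j+1}+\dots+\delta_J. \tag{5.1}$$

All stages succeed with probability at least $1-\Gamma e^{-\Gamma}$. By averaging, we can fix the fresh bits so that this remains true over the choice of $w$ alone.

*Step 2: the graph.* Take states $v_0=s,v_1,\dots,v_J$. Join $v_{j-1}$ to $v_j$ by two internally disjoint *routes*. Each route is a series of *segments*, one for each coefficient $w_r$ of stage $j$. A segment has middle states numbered $0,\dots,m$. Middle state $d$ is entered from the start of the segment at cost $dw_r$, and it leads to the end of the segment at cost $0$. Arcs are listed with the first route first, and by increasing $d$. Call this part of the graph the *chain*.

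If the chain has $n'$ coefficients, each of its paths costs less than $E=n'm2^K$. Put $D=(J+1)E$. Add an arc $(s,t)$, listed last, whose cost is the sum of $D/2^K$ new coefficients. Add an arc $(v_J,t)$ whose cost is the sum of $3D/2^K$ further coefficients. All new coefficients are uniform in $[2^K,2^{K+1})$. The first arc costs at least $D$ and less than $2D$, and the second costs at least $3D$. Thus $(s,t)$ is optimal and $D\le f^*<2D$.

*Step 3: the bounds.* In the segment for $w_r$ in stage $j$, call one middle state *open*. It is number $\max\{x^{(j)}_r,0\}$ on the first route and number $\max\{-x^{(j)}_r,0\}$ on the second. The other middle states are *closed*. The open path through the first route of stage $j$ then costs exactly $\delta_j$ more than the open path through the second.

The first open middle state on the second route is the *gate* of stage $j$. Define

$$\ell(v)=\begin{cases}2D&\text{if }v\text{ is closed},\\(J+1-j)E&\text{if }v\text{ is the gate of stage }j,\\0&\text{otherwise}.\end{cases}$$

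If Step 1 fails for $w$, put $\ell=0$. This bound is valid, since every path from a middle state to $t$ uses $(v_J,t)$. Algorithm $A_1$ uses $\ell$, with $\pi$ specified at $t$ and by $\pi(s)=(s,t)$. All these data are computed by a circuit of size $\Gamma^{O(1)}$.

*Step 4: $A_1$ is slow.* We have $z=f^*$ from the first selection. A path in the chain passes A3 exactly when it does not end in a closed state.

Consider two paths in the chain that avoid closed states and have the same end. Let $j$ be the first stage in which they differ. By (5.1), the one taking the first route there is more expensive. Depth-first search selects it earlier. So does best-bound search: its keys after $v_{j-1}$ are all less than $(J+1-j)E$, while the other path has at least this key at the gate.

No such path is therefore terminated by A4, and all $2^J$ of them that end at $v_J$ are decomposed.

*Step 5: $A_2$ is fast.* To loosen $g$, replace $\ell$ by $0$. Best-bound search is then Dijkstra's method, which decomposes each state at most once. To loosen $u$, keep $\ell$ and delete $\pi(s)$. Depth-first search then has $z\ge3D$ until it selects the arc $(s,t)$, which it does last.

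With either change, depth-first search terminates no path of the chain by A3. Every segment end is first reached at cost $0$, so it is decomposed once. Every middle state has one predecessor, so it too is decomposed once. Hence $T(A_2)$ is at most the number of states plus one.

It remains to treat heuristic search with a common $h$. All paths from $s$ to a given state of the chain have the same number of arcs. Number the states by decreasing depth, with successors of a common state in arc order and with $t$ last. Let $h(v)$ be $E$ times the number of $v$. Heuristic search then treats the chain in depth-first order before selecting any path to $t$, so the conclusions for depth-first search apply. □

**Theorem 5.2.** Let $k,b$ be integers with $2\le k\le2^b$, and suppose that $\mathrm{SIVP}(k,2^b,kb)$ is solved by a circuit of size at most $2^b$. For each of the five kinds there is an ensemble of size $S=2^{O(b)}$ in which $T(A_2)\le S$ always holds, and $T(A_1)\ge2^{\lfloor kb/2\rfloor}$ with probability tending to one as $b\to\infty$.

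*Proof.* Put $K=kb$. By Lemma 5.1, it suffices to construct a $(K,\Gamma)$-finder with $\Gamma=2^{\Theta(b)}$. For uniform $a\in\{0,\dots,2^K-1\}^k$, consider

$$\Lambda=\{x\in\mathbb Z^k\mid x\cdot a\equiv0\pmod{2^K}\}.$$

Its Hermite normal form is a basis with entries at most $2^K$, computable in polynomial time. Its dual lattice is $\Lambda^*=\mathbb Z^k+\mathbb Z\,a/2^K$.

Call a nonzero vector *small* if all its coordinates have absolute value less than $2^{-b-2}$. Fix $0\le j<2^K$. Modulo $1$, the coordinates of $ja/2^K$ are independent and uniform on the multiples of $1/q$, for some power of two $q$. If $q\le2^{b+2}$, the coset $\mathbb Z^k+ja/2^K$ has no small vector. Otherwise it has one with probability at most $2^{-(b+1)k}$. Summing over $j$ shows that $\lambda_1(\Lambda^*)\ge2^{-b-2}$ with probability at least $1-2^{-k}$.

In that event, the transference inequality $\lambda_k(\Lambda)\lambda_1(\Lambda^*)\le k$ of Banaszczyk [2] gives $\lambda_k(\Lambda)\le k2^{b+2}$. The circuit then supplies independent $y,y'\in\Lambda$ of $1$-norm $2^{O(b)}$. Write $y\cdot a=d2^K$ and $y'\cdot a=d'2^K$, so that $|d|\le\|y\|_1$ and $|d'|\le\|y'\|_1$. Return $y$ if $d=0$, and $d'y-dy'$ otherwise. □

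Lattice methods have long been used to find integer relations; see [9] for their connection with number balancing. Existing algorithms give the following unconditional result.

**Theorem 5.3.** For each of the five kinds and all large $S$, there is an ensemble of size $S$ in which $T(A_2)\le S$ always holds and, with probability tending to one,

$$T(A_1)\ge2^{\Omega(\log^3S/\log\log S)}.$$

For ensembles of 0-1 type, the same statement holds with $2^{\Omega(\log^2S)}$.

*Proof.* Let a lattice have rank $r$ divisible by $b\ge2$, and determinant $\delta$. Slide reduction [7] finds a nonzero vector of length at most $(2b)^{(r-1)/(2(b-1))}\delta^{1/r}$, in polynomial time with an oracle for shortest vectors in dimension at most $b$. Each oracle call can be answered deterministically in time $2^{O(b)}$ times a polynomial in the input length [16].

Put $r=b\lceil b/\log b\rceil$, $\nu=r+1$ and $K=br$. For $a\ne0$, the lattice $\{x\in\mathbb Z^\nu\mid x\cdot a=0\}$ has rank $r$ and determinant at most $\sqrt\nu\,2^K$. Slide reduction finds a nonzero vector in it of length $2^{O(b)}$. This is a $(K,2^{O(b)})$-finder with $K\ge b^3/\log b$.

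For a ternary finder, use the differencing method of Karmarkar and Karp [11]. Given $4q$ numbers in $[0,R)$, sort them and take the differences of $2q$ disjoint neighboring pairs. These differences sum to less than $R$, so the $q$ smallest lie in $[0,R/q)$. Keep those and repeat. Starting from $4^b$ integers less than $2^{b(b-1)}$, we obtain the integer $0$ after $b$ rounds. It is a nonempty signed sum of distinct inputs. This is a ternary $(b(b-1),2^{O(b)})$-finder.

In both cases, apply Lemma 5.1 with $b=\lfloor\theta\log S\rfloor$ for a sufficiently small constant $\theta>0$. □

We now combine the two directions. For a function $\psi$, say that *anomalies of order $\psi$ occur* if there is $\theta>0$ such that, for all large $S$, some ensemble of size $S$ satisfies

$$\Pr\bigl[T(A_2)\le S\text{ and }T(A_1)\ge2^{\theta\psi(S)}\bigr]\ge1/S.$$

**Theorem 5.4.** (i) Let $\alpha>0$. Anomalies of order $(\log S)^{1+\alpha}$ occur if and only if $\mathrm{SIVP}(k,2^{O(k^{1/\alpha})},L)$ is solved by circuits of size $2^{O(k^{1/\alpha})}L^{O(1)}$.

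(ii) Anomalies of order $S^\varepsilon$ occur for some $\varepsilon>0$ if and only if $\mathrm{SIVP}(k,k^{O(1)},L)$ is solved by circuits of size $(kL)^{O(1)}$.

When the circuits exist, the anomalies can be obtained for each of the five kinds, with probability tending to one.

*Proof.* Suppose that the anomalies occur. Given $k$, we can arrange $\theta\psi(S)>(4k+8)\log S$ with $S=2^{O(k^{1/\alpha})}$ in case (i), and with $S=k^{O(1)}$ in case (ii). Theorem 4.1 gives the circuits.

Conversely, given $S$, let $b=\lfloor\theta_1\log S\rfloor$. Take $k=\lfloor(\theta_2b)^\alpha\rfloor$ in case (i) and $k=\lfloor2^{\theta_2b}\rfloor$ in case (ii). For sufficiently small constants $\theta_1,\theta_2>0$ and large $S$, Theorem 5.2 applies and gives ensembles of size at most $S$. The exponent $\lfloor kb/2\rfloor$ is $\Omega((\log S)^{1+\alpha})$ in case (i) and $S^{\Omega(1)}$ in case (ii). □

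Table 1 collects the explicit bounds.

**Table 1.** Values that $T(A_1)$ can reach, together with $T(A_2)\le S$, with probability at least $1/S$.

| Ensembles of size $S$ | Attained unconditionally (Theorem 5.3) | Not exceeded under (H) (Theorem 4.2) |
|---|---|---|
| General | $2^{\Omega(\log^3S/\log\log S)}$ | $2^{(\log S)^{3+\varepsilon}}$ |
| 0-1 type | $2^{\Omega(\log^2S)}$ | $2^{(\log S)^{3+\varepsilon}}$ |

## 6. Further Comments

Within the present model, these results give a precise form to the belief that severe anomalies are rare. An efficient bounding procedure that caused exponential slowdowns on a noticeable fraction of perturbed instances would yield efficient approximation of SIVP on all lattices. Theorem 4.2 is conditional, and Theorem 5.4 shows that any unconditional proof of it would also prove a circuit lower bound for SIVP.

The results concern large anomalies and say nothing about the frequency of small ones. The bounding functions of Section 5 are artificial, and serve to show what efficient computability alone can guarantee. Dominance between different states is not covered, since Theorem 3.3 relies on two paths with the same end having the same continuations and the same bounds on them.

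For ensembles of 0-1 type, the exponent under (H) lies between 2 and 3. In that case Theorem 3.5 produces a vector with entries in $\{-1,0,1\}$, and the remaining gap parallels the open gap for random number partitioning [11, 20].
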